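# Inference using only degrees: Private sufficiency in the β-model and stability of random graphs with tame degree sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The degree sequence is sufficient for the β-model, and private methods for this model often begin by discarding the rest of the graph. Classical sufficiency does not justify this step, because averaging a mechanism over graphs with equal degrees need not preserve its privacy level. We show that the step costs only a constant factor when $\max_i\beta_i\le L$. Every $\varepsilon$-edge differentially private mechanism, on any number of nodes, can be replaced by a $C(L)\varepsilon$-edge differentially private mechanism that sees only the degrees. The total variation distance between their outputs is exponentially small in the square root of the expected number of edges. No lower bound on $\beta$ is needed, so sparse networks are included.

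The proof rests on a stability theorem for *tame* degree sequences, which have a fractional realization bounded away from one and dominated by a multiple of the rank-one model. For such sequences, uniform random graphs with degrees $d$ and $d'$ can be coupled to differ in $O(\|d-d'\|_1)$ edges on average. We deduce that their Lipschitz statistics are sub-Gaussian, with variance parameter proportional to the number of edges. Finally, we show that the factor must grow at least linearly in $L$ for $L\le n^{1/3}$, and that under node privacy it is at least of order $\sqrt{n/\log n}$.

## 1. Introduction and motivation

The β-model is the exponential family of random graphs whose sufficient statistic is the degree sequence [Chatterjee, Diaconis and Sly (2011)]. When edges record confidential relationships, inference in this model has to respect a constraint such as differential privacy [Dwork et al. (2006)].

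Karwa and Slavković (2016) proposed to privatize the degrees and to base estimation and synthetic graphs on the result; see also Hay et al. (2009). Their program has been extended to other network models [Fan, Zhang and Yan (2020)], and the same strategy is used for general exponential families [Asiaee and Pal (2026)]. Other methods perturb individual edges [Chang et al. (2024)], and minimax rates for private parameter estimation are now available [Mandal and Nandy (2026)].

A minimax rate can show that a degree-based method is good for one loss. It leaves open a more basic question: *is there any inferential task for which a private mechanism gains substantially by seeing the whole graph?*

Without privacy, the Rao–Blackwell argument shows that there is none. Given the degrees, draw a uniform graph with those degrees and apply the original procedure to it. With privacy, this argument is incomplete. Changing one edge changes the set of graphs being sampled, and the uniform distributions on the two sets may be far apart. For a single count, symmetry removes the difficulty, and private mechanisms may be taken to depend on the count alone [Ghosh, Roughgarden and Sundararajan (2012), Awan and Slavković (2018)]. For degree sequences there is no such symmetry, and the dimension of the statistic grows with the network.

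This paper makes the following contributions.

1. In Theorem 1, we prove that a uniform random graph depends in a Lipschitz manner on its degree sequence, within the tame sequences of Definition 1. The constant does not depend on the number of nodes or on the density.

2. In Theorem 2, we deduce Gaussian concentration for every Lipschitz statistic of a uniform graph with tame degrees. This covers regular graphs of every degree.

3. In Theorem 3, we prove a Rao–Blackwell theorem for edge privacy. In β-models with parameters bounded above, every private estimator, test, confidence set or synthetic graph can be reproduced from the degrees, up to an exponentially small error. The privacy parameter is multiplied by a constant, for every $\varepsilon>0$.

4. In Theorems 4 and 5, we show that the cost becomes polynomial in $n$ if either the bound on the parameters is dropped or edge privacy is replaced by node privacy.

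The closest combinatorial results compare the *numbers* of graphs with nearby degrees. Polynomial comparisons go back to Jerrum, McKay and Sinclair (1992). Asymptotic formulas are known for sparse sequences [McKay (1985)], dense sequences [Barvinok and Hartigan (2013)] and nearly regular sequences [Liebenau and Wormald (2024)]. Privacy requires a comparison of sums with arbitrary log-Lipschitz weights, with an error proportional to the Lipschitz constant however small that constant is.

We use switchings, as in the first two of these papers. From Liebenau and Wormald we borrow the idea of a contracting recursion for ratios of counts. Our recursion is also related to the recursive coupling of Chen and Gu (2024) for $b$-matchings. The main new ingredient is a decomposition that removes two vertices and cancels a degree discrepancy with probability bounded away from zero.

Section 2 states the results on random graphs, and Section 3 describes the privacy model. Section 4 gives the reduction to degrees, and Section 5 gives its limits. Section 6 discusses open problems. Proofs are collected in Section 7.

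## 2. Random graphs with given degree sequences

Graphs are simple and undirected, with vertex set $[n]$, $n\ge2$, and are identified with their edge sets. Let $\delta(G,G')$ be the number of edges on which $G$ and $G'$ differ. A real function $f$ of a graph is *$\varepsilon$-Lipschitz* if $|f(G)-f(G')|\le\varepsilon\,\delta(G,G')$ for all $G,G'$.

We write $d(G)$ for the degree sequence of $G$ and $\mathcal G(d)$ for the set of graphs with degree sequence $d$. If this set is nonempty, $d$ is *graphical*, and $\mathcal U(d)$ is the uniform distribution on it. The *total* of $d$ is $M=\sum_i d_i$.

### 2.1. Tame sequences and the β-model

**Definition 1 (Tame sequence).** Let $K\ge2$. A nonnegative integer vector $d$ with total $M>0$ is *$K$-tame* if $\max_i d_i^2\le KM$ and there is a symmetric nonnegative matrix $q$, with diagonal entries allowed, such that
$$
\sum_j q_{ij}=d_i,\qquad q_{ij}\le\min\Big\{1-\frac1K,\ \frac{Kd_id_j}{M}\Big\}\qquad\text{for all }i,j .
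$$

Taking $q_{ij}=d_id_j/M$ shows that every sequence with $\max_i d_i^2\le(1-1/K)M$ is $K$-tame, however irregular it is. In particular, regular sequences of positive degree at most $n/2$ are 2-tame. We borrow the name from Barvinok and Hartigan (2013), whose dense tame sequences also satisfy Definition 1.

Under the β-model $P_\beta$, edges occur independently with probabilities
$$
p_{ij}=\frac{e^{\beta_i+\beta_j}}{1+e^{\beta_i+\beta_j}} .
$$
Given $d(G)=d$, the graph has law $\mathcal U(d)$. Let $m_\beta=\sum_{i<j}p_{ij}$ be the expected number of edges.

**Proposition 1.** *For every $L$ there are $K,C,c>0$ such that, for all $n$ and all $\beta$ with $\max_i\beta_i\le L$,*
$$
P_\beta\big(d(G)\text{ is not $K$-tame}\big)\le Ce^{-c\sqrt{m_\beta}} .
$$

### 2.2. Stability and concentration of $\mathcal U(d)$

**Theorem 1 (Stability).** *For every $K$ there is a constant $C_K$ with the following property. Let $d,d'$ be $K$-tame graphical sequences of the same length, let $\varepsilon>0$, and let $f$ be $\varepsilon$-Lipschitz. Then*
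$$
\Big|\log \mathbb E_{\mathcal U(d)}e^{f}-\log \mathbb E_{\mathcal U(d')}e^{f}\Big|\le C_K\,\varepsilon\,\|d-d'\|_1. \tag{2.1}
$$
*In particular, $G\sim\mathcal U(d)$ and $G'\sim\mathcal U(d')$ can be coupled so that $\mathbb E\,\delta(G,G')\le C_K\|d-d'\|_1$.*

**Theorem 2 (Concentration).** *For every $K$ there is $c_K>0$ with the following property. Let $d$ be $K$-tame and graphical with total $M$, let $G\sim\mathcal U(d)$, and let $f$ be 1-Lipschitz. Then for all $t\ge0$,*
$$
\mathbb P\big(|f(G)-\mathbb Ef(G)|>t\big)\le2\exp(-c_Kt^2/M).
$$

**Remarks.**

1. Every coupling has $\delta(G,G')\ge\|d-d'\|_1/2$, so the coupling in Theorem 1 is optimal up to a constant.

2. By taking complements, Theorem 2 applies to $r$-regular graphs for every $r$, with variance parameter $O(n\min\{r,n-1-r\})$.

3. For regular graphs of bounded degree, Theorem 2 follows from the pairing model [Wormald (1999)]. That method loses the probability that a pairing is simple, which decays rapidly as the degree grows. Tikhomirov and Youssef (2023) proved a sharp Poincaré inequality for regular bipartite graphs of degree at most a small power of $n$. We are not aware of an earlier inequality covering all densities, or irregular sequences in this generality.

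## 3. Edge and node differential privacy

A *mechanism* is a family of probability distributions $\mathcal Q(\cdot\mid G)$ on an arbitrary measurable space.

**Definition 2 (Differential privacy).** A mechanism is *$\varepsilon$-edge differentially private* if $\mathcal Q(S\mid G)\le e^\varepsilon\mathcal Q(S\mid G')$ for every event $S$ whenever $\delta(G,G')=1$. It is *$\varepsilon$-node differentially private* if this holds whenever $G$ and $G'$ differ only in edges at one vertex.

**Definition 3 (Degree-based mechanism).** A mechanism is *degree-based* if $\mathcal Q(\cdot\mid G)$ depends on $G$ only through $d(G)$.

Privacy is always required for all neighboring graphs, whether or not their degrees are tame. We write $\mathcal QP_\beta$ for the law of the output when $G\sim P_\beta$.

## 4. Reducing private inference to the degree sequence

Let $\mathcal Q$ be $\varepsilon$-edge differentially private, and let $\lambda_0$ be its output law on the empty graph. There are finitely many graphs, so the densities $h_y(G)$ of $\mathcal Q(\cdot\mid G)$ with respect to $\lambda_0$ can be chosen positive, with $\log h_y$ being $\varepsilon$-Lipschitz for every $y$.

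Let $\mathcal T_K$ be the set of $K$-tame graphical sequences. It contains $(1,1,0,\dots,0)$. Define
$$
\varphi_y(d)=\log\mathbb E_{\mathcal U(d)}h_y,\qquad
\bar\varphi_y(d)=\min_{d'\in\mathcal T_K}\big\{\varphi_y(d')+C_K\varepsilon\|d-d'\|_1\big\}.
$$

> **Algorithm 1.** *Input:* a graphical sequence $d$. *Output:* a draw from $\mathcal Q^*(\cdot\mid d)$.
>
> 1. If $d\in\mathcal T_K$, draw $G'\sim\mathcal U(d)$ and return a draw from $\mathcal Q(\cdot\mid G')$.
> 2. Otherwise, return a draw from the law proportional to $e^{\bar\varphi_y(d)}\lambda_0(dy)$.

The first step is the classical Rao–Blackwell construction. The second is the extension device of Borgs et al. (2018).

**Theorem 3 (Private sufficiency).** *For all $n$, $K$ and $\varepsilon>0$, and every $\varepsilon$-edge differentially private $\mathcal Q$, the degree-based mechanism $\mathcal Q^*$ is $4C_K\varepsilon$-edge differentially private. If $K,C,c$ are chosen from $L$ as in Proposition 1, then*
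$$
\mathrm{TV}(\mathcal Q^*P_\beta,\ \mathcal QP_\beta)\le Ce^{-c\sqrt{m_\beta}}\qquad\text{whenever }\max_i\beta_i\le L .
$$

**Corollary 1.** *Fix $L$. For every $\varepsilon$-edge differentially private procedure there is a degree-based $C(L)\varepsilon$-edge differentially private procedure with the following property. For every loss with values in $[0,1]$ and every $\beta$ with $\max_i\beta_i\le L$, the two risks differ by at most $Ce^{-c\sqrt{m_\beta}}$.*

**Remarks.**

1. The comparison is pointwise in $\beta$. It applies to power and coverage, and hence also to Bayes and minimax risks. A lower bound proved for degree-based mechanisms therefore transfers to all mechanisms, after a constant change in $\varepsilon$ and up to the stated error.

2. The theorem covers networks of bounded average degree, where privacy noise is as large as the degrees themselves.

3. The same $\mathcal Q^*$ works for every model under which $G$ is uniform given its degrees, including the degree partition model of Karwa and Slavković (2016). The error is at most the probability that $d(G)$ is not $K$-tame.

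4. The mechanism $\mathcal Q^*$ depends on $\mathcal Q$ and takes the exact degrees as input. We do not claim that one fixed noisy release serves every purpose, or that step 2 is computationally efficient.

## 5. Limits of the reduction

The constant in Corollary 1 must grow with $L$.

**Theorem 4 (Large parameters).** *There are absolute constants $c,n_0>0$ such that the following holds for $n\ge n_0$ and $4\le L\le n^{1/3}$. There are $\beta,\beta'\in[-L,L]^n$ and $\varepsilon>0$ for which:*

1. *some $\varepsilon$-edge differentially private test of $P_\beta$ against $P_{\beta'}$ has both error probabilities at most $0.01$;*
2. *every degree-based $\varepsilon'$-edge differentially private test with both errors at most $1/3$ has $\varepsilon'\ge cL\varepsilon$.*

Thus in the unrestricted model, reduction to the sufficient statistic can cost a factor of order $n^{1/3}$. Under node privacy, the cost is polynomial even near $\beta=0$.

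**Theorem 5 (Node privacy).** *There is an absolute constant $c>0$ such that, for all large even $n$, there are $\beta,\beta'\in[-1,1]^n$ for which:*

1. *some $\varepsilon$-node differentially private test with $\varepsilon=20/n$ has both errors at most $0.01$;*
2. *every degree-based $\varepsilon'$-node differentially private test with both errors at most $1/3$ has $\varepsilon'\ge c\,\varepsilon\sqrt{n/\log n}$.*

## 6. Conclusions and future work

Under edge privacy, and with parameters bounded above, a curator who keeps only the degrees loses at most a constant factor in the privacy parameter, up to an exponentially small change in risk. This justifies the first step of the program of Karwa and Slavković (2016) for all inferential tasks at once. Theorems 4 and 5 show that the conclusion does not follow from sufficiency alone.

We have not determined the growth of the best constant in $L$, and our upper bound is far larger than the linear lower bound. Tameness also excludes hubs of degree much larger than $\sqrt M$, although we expect Theorem 1 to hold for many such sequences. Another open problem is to find an efficient replacement for step 2 of Algorithm 1.

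## 7. Proofs

In Sections 7.1–7.5, the positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $K$. We put $s=\sqrt M$. Except in Lemma 1(a) and (b), the lemmas assume that $M$ exceeds a constant depending only on $K$.

Let $e_i$ be the $i$th unit vector, and write
$$
Z_f(d)=\sum_{G\in\mathcal G(d)}e^{f(G)},\qquad \Phi_f(d)=\frac{Z_f(d)}{Z_0(d)} .
$$
The function $f$ is $\varepsilon$-Lipschitz unless stated otherwise. For an edge set $x$, the function $f_x(H)=f(x\cup H)$ is then $\varepsilon$-Lipschitz too.

### 7.1. Properties of tame sequences

**Lemma 1.**

(a) *Let $\gamma_K=1/(18K^2)$ and suppose $\max_i d_i^2\le KM$. Suppose that a symmetric nonnegative array $g$, indexed by the support of $d$, satisfies*
$$
g_{ij}\le \frac KM,\qquad d_id_jg_{ij}\le1-\frac1K,\qquad\Big|\sum_jg_{ij}d_j-1\Big|\le\gamma_K .
$$
*Then $d$ is $2K$-tame, with a matrix satisfying $q_{ij}\ge\gamma_Kd_id_j/(3M)$.*

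(b) *There is $\gamma=\gamma(K)>0$ such that, if $d$ is $K$-tame, every nonnegative integer vector $d'$ with $\max d'\le\max d+\gamma s$ and $\|d'-d\|_1\le\gamma^2M$ is $4K$-tame.*

(c) *A $K$-tame sequence with sufficiently large even total is graphical.*

*Proof.* (a) The matrix $(1-2\gamma_K)d_id_jg_{ij}$ has row sums $d_i-r_i$, where $\gamma_Kd_i\le r_i\le3\gamma_Kd_i$. Add $r_ir_j/\sum_kr_k$ to its $(i,j)$ entry. This corrects the row sums. The added term lies between $\gamma_Kd_id_j/(3M)$ and $9\gamma_Kd_id_j/M\le1/(2K)$.

(b) Put $g_{ij}=q_{ij}/(d_id_j)$, and let $i_*$ be a vertex of largest degree. Set $\tau(i)=i$ if $d_i>0$ and $d_i'\le(1+\gamma)d_i$. Otherwise set $\tau(i)=i_*$; in this case $d_i\le d_i'\le(1+1/\gamma)|d_i'-d_i|$.

Let $g'_{ij}=g_{\tau(i)\tau(j)}$. Since $d_i'\le d_{\tau(i)}+C\gamma s$, we have $d_i'd_j'g'_{ij}\le1-1/K+C\gamma$. Also
$$
\Big|\sum_jg'_{ij}d_j'-1\Big|\le\frac KM\Big(1+\frac1\gamma\Big)\|d'-d\|_1\le2K\gamma .
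$$
For small $\gamma$, part (a) applies with $2K$ in place of $K$.

(c) By Erdős and Gallai (1960), it suffices to show that every set $S$ of $k\ge1$ vertices satisfies
$$
\sum_{i\in S}d_i\le k(k-1)+\sum_{j\notin S}\min(k,d_j).
$$
For $k\ge K$, this follows from $\sum_{i,j\in S}q_{ij}\le(1-1/K)k^2\le k(k-1)$ and $\sum_{i\in S}q_{ij}\le\min(k,d_j)$.

For $k<K$ and large $s$, we have $\sum_{i\in S}q_{ij}\le(1-1/K)\min(k,d_j)$. Hence $\sum_{i\in S}d_i\le(1-1/K)T$, where $T=\sum_j\min(k,d_j)\ge s/\sqrt K$. For large $s$ this is at most $T-k^2$, which suffices. ∎

Applying (a) with $g_{ij}=q_{ij}/(d_id_j)$, we may assume that the matrix of a tame sequence satisfies
$$
c\,\frac{d_id_j}M\le q_{ij}\le\min\Big\{1-c,\ C\,\frac{d_id_j}M\Big\}. \tag{7.1}
$$

Each sequence arising in the recursions below is within $O(s\log s)$ of the initial sequence in $\ell_1$, and its maximum is larger by at most one. By (b) and (c), all these sequences are $4K$-tame, and those of even total are graphical. In particular, constants do not deteriorate along a recursion.

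**Lemma 2 (Fitted weights).** *If $d$ is $K$-tame, there are $\theta_i\asymp1/s$ such that $w_i=\theta_id_i$ satisfy*
$$
\theta_i\sum_j\frac{w_j}{1+w_iw_j}=1\qquad\text{for all }i. \tag{7.2}
$$

*Proof.* Work first on the support of $d$. For a real vector $v$, put $w_i=d_ie^{v_i}/s$ and $\hat p_{ij}=w_iw_j/(1+w_iw_j)$. Let $J(v)$ be the sum, over all ordered pairs including the diagonal, of the Bernoulli divergences $\mathrm{KL}(q_{ij}\|\hat p_{ij})$.

Each term has the form $\log(1-q+qe^z)-qz$, where $z$ is the difference of the log odds. By (7.1), $z=v_i+v_j+O(1)$. As a function of $z$, the term is convex, vanishes with its derivative at zero, and has second derivative at least $cq$ on $[-1,1]$. It therefore lies between $cq(|z|-1)$ and $q(e^z-1-z)$.

It follows that $J(0)\le CM$ and that $J$ attains its minimum. At a minimizer,
$$
\sum_j\hat p_{ij}=d_i,\qquad\sum_{i,j}d_id_j|v_i+v_j|\le CM^2 .
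$$
Since $2|v_i|\le|v_i+v_j|+|v_i+v_k|+|v_j+v_k|$, we obtain $\sum_id_i|v_i|\le CM$.

Let $B=\{j:v_j<-A\}$. Then $\sum_{j\in B}q_{ij}\le Cd_i/A$. Suppose $v_i\ge A+C'$, with $C'$ a sufficiently large constant. For $j\notin B$, the odds of $\hat p_{ij}$ are then at least twice those of $q_{ij}$, so $\hat p_{ij}\ge(1+c)q_{ij}$. This gives $d_i\ge(1+c)(1-C/A)d_i$, which is false for a large constant $A$.

Hence $\theta_i=e^{v_i}/s\le C/s$. Equation (7.2) holds, and it gives $\theta_i\ge1/\sum_jw_j\ge c/s$. For $d_i=0$, take $\theta_i=1/\sum_jw_j$. ∎

### 7.2. A comparison within a constant factor

Let $G$ have tame degree sequence $d$ and adjacency matrix $(G_{kl})$. Since $G$ and $q$ have the same row sums,
$$
\sum_k(1-G_{kl})q_{kl}=\sum_kG_{kl}(1-q_{kl})\qquad\text{for every }l. \tag{7.3}
$$
The right side is at least $cd_l$. By (7.1), there is therefore $c_0>0$ such that
$$
\sum_{k:\,G_{kl}=0}d_k\ge c_0M\qquad\text{for every }l. \tag{7.4}
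$$
When $d_l=0$ this is immediate.

**Lemma 3.** *Let $d$ be $K$-tame with even total, let $d_a\ge1$, and let $b\ne a$. For every $\varepsilon\ge0$,*
$$
d_aZ_f(d)\le Ce^{C\varepsilon}(d_b+1)Z_f(d-e_a+e_b).
$$

*Proof.* Fix $G\in\mathcal G(d)$. Give each vertex $k$ of positive degree two states $k^+,k^-$, each of volume $d_k/M$. Consider the killed random walk with transitions
$$
P(k^+,l^-)=\frac{G_{kl}}{d_k},\qquad P(l^-,k^+)=(1-G_{kl})\frac{d_k}M .
$$
Call $\mathrm{vol}(z)P(z,z')$ the flow from $z$ to $z'$. The total flow into any state is at most its volume.

Exactly one arc joins $k^+$ and $l^-$. Give it the value $|G_{kl}-q_{kl}|$. By (7.3) these values form a circulation, so the values leaving and entering any set of states have equal sums. By (7.1), each value is at least $cd_kd_l/M$ and at most $CM$ times the flow on its arc. Consequently, if a set $B$ has positive part $B^+$ and negative part $B^-$, the flow out of $B$ is at least
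$$
c\,\mathrm{vol}(B^+)\big(1-\mathrm{vol}(B^-)\big). \tag{7.5}
$$

Fix a neighbor $l_1$ of $a$, and start the walk at $l_1^-$. Let $B_1=\{k^+:G_{kl_1}=0\}$, which has volume at least $c_0$. Obtain $B_{j+1}$ from $B_j$ by adding every state $z$ that receives flow at least $\gamma\,\mathrm{vol}(z)$ from $B_j$. By induction, the expected number of visits to $z\in B_j$ at times $1,\dots,j$ is at least $\gamma^{j-1}\mathrm{vol}(z)$.

The flow out of $B_j$ is at most $\mathrm{vol}(B_{j+1}\setminus B_j)+2\gamma$. Choose $\gamma$ to be a small constant. By (7.5), the volume then grows by a constant at every step until $\mathrm{vol}(B_j^-)\ge1-c_0/2$. By (7.4), within a bounded number of steps the expected number of visits to $\{l^-:G_{lb}=0\}$ is therefore at least $c$.

Call $(l_1,k_2,l_2,\dots,k_r,l_r)$, with $r\ge2$, *admissible* if $al_1$ and all $k_il_i$ are edges, while all $l_ik_{i+1}$ and $l_rb$ are nonedges. The walk follows each such sequence with probability $M^{1-r}$.

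Discard the sequences in which one of $k_2,l_2,\dots,k_r,l_r$ equals another of them or one of $a,b,l_1$. For fixed $l_1$ and bounded $r$, they have total probability $O(\max d/M)=O(1/s)$. If $A_r(G)$ counts the remaining sequences over all choices of $l_1$, then for a constant $r_0$,
$$
\sum_{r=2}^{r_0}M^{1-r}A_r(G)\ge cd_a .
$$

Exchanging the edges and nonedges of such a sequence gives a graph in $\mathcal G(d-e_a+e_b)$ at distance $2r$ from $G$. A given graph arises from at most $(d_b+1)M^{r-1}$ sequences of length $r$, because the added edges, with their order and orientations, determine the sequence. Multiply by $e^{f(G)}$ and sum over $G$. ∎

**Lemma 4.** *Let $d$ be $K$-tame with even total, let $\varepsilon\le1$, and draw $G\in\mathcal G(d)$ with probability proportional to $e^{f(G)}$. For $a\ne b$:*

(a) *$\mathbb P(ab\in G)\le Cd_a/s$;*

(b) *with probability at least $1/2$, the vertices outside $\{a,b\}$ adjacent to neither $a$ nor $b$ have total degree at least $cM$.*

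*Proof.* Let $\mu$ be the law of the neighborhood $X$ of $a$. Lemma 3, applied to the degrees that remain after $a$ is removed, gives
$$
d_k\,\mu(x)\le Cd_l\,\mu(x-l+k),\qquad l\in x,\quad k\notin x\cup\{a\}. \tag{7.6}
$$
For (a), take $l=b$ and sum over $x\ni b$ and $k$. By (7.4), this gives $cM\,\mathbb P(b\in X)\le Cd_bd_a$, and $d_b\le Cs$.

For (b), condition on the edges at $b$ and remove them. Inequalities (7.4) and (7.6) hold for the remaining sequence. Let $B$ be the set of nonneighbors of $b$ outside $\{a,b\}$. Its total degree is at least $cM$.

Call $x$ bad if $B\setminus x$ has total degree less than $\gamma M$. For small $\gamma$, a bad $x$ has $|x\cap B|\ge cs$. Sum (7.6) over bad $x$, over $l\in x\cap B$, and over $k$. The left side is at least $csM\,\mathbb P(X\text{ is bad})$. Each set $x'$ appearing on the right has $|x'|\le Cs$ and $\sum_{l\in B\setminus x'}d_l\le\gamma M+Cs$. Hence $\mathbb P(X\text{ is bad})\le C(\gamma+1/s)$, which is at most $1/2$ for a small constant $\gamma$. ∎

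### 7.3. The two-vertex decomposition

Fix a $K$-tame sequence $d^*$ with total $M=s^2$, and take $\theta$ from Lemma 2. A *state of depth $t$* is a pair $(d,U)$, where $U\subseteq[n]$ and $d$ is an integer vector of odd total supported on $U$, such that
$$
0\le d\le d^*,\qquad\|d^*-d\|_1\le5\sqrt K\,ts,\qquad d_i^*-d_i\le3t\quad(i\in U).
$$
We use only depths $t=O(\log s)$. Put $w_i=\theta_id_i$ and $\eta=(t+1)/s$.

The partial derivatives of $w_j/(1+w_iw_j)$ in $w_j$ and $w_i$ are bounded in absolute value by $1$ and $w_j^2$. Since $\sum_jw_j^2=O(s)$, equation (7.2) for $d^*$ implies
$$
\theta_i\sum_j\frac{w_j}{1+w_iw_j}=1+O(\eta)\qquad(i\in U). \tag{7.7}
$$

Fix distinct $a,b\in U$, let $R=[n]\setminus\{a,b\}$, and suppose $\varepsilon\le1$. For $v\in\{a,b\}$ and $k\in R$, define
$$
\omega_v=\theta_v(d_v+1),\qquad u_{vk}=\frac1{1+\omega_vw_k}\in[c,1].
$$

**Experiment $v$.** Draw $G\in\mathcal G(d+e_v)$ with probability proportional to $e^{f(G)}$. Choose a neighbor $k\in R$ of $v$ with probability proportional to $u_{vk}$. Record $k$ and the set $x$ of all edges of $G$ meeting $\{a,b\}$, other than $vk$.

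The experiment *fails* if $v$ has no neighbor in $R$. This requires $d_v=0$ and $ab\in G$, so it has probability $O(1/s)$ by Lemma 4(a).

In both experiments, $x$ belongs to the same set $\mathcal X$. This set consists of the graphs $x$, all of whose edges meet $\{a,b\}$, for which $d^x=d-d(x)$ is nonnegative and vanishes at $a$ and $b$. For $x\in\mathcal X$ and $k$ with $d^x_k\ge1$, define
$$
Y_x(k)=\frac{Z_{f_x}(d^x-e_k)}{\theta_kd^x_k},\qquad
\pi_v(k\mid x)=\frac{\omega_v\theta_kd^x_k\,u_{vk}\,\mathbf 1\{vk\notin x\}}{T_v(x)},
$$
where $T_v(x)$ makes $\pi_v(\cdot\mid x)$ a probability vector. Let $S_v(x)=\sum_{k\in R:\,vk\in x}u_{vk}$.

The probability $P_v(x,k)$ of recording $(x,k)$ then satisfies
$$
\omega_vZ_f(d+e_v)\,P_v(x,k)=e^{O(\varepsilon)}\rho_v(x,k)\,\pi_v(k\mid x)\,Y_x(k),
\qquad\rho_v(x,k)=\frac{T_v(x)}{S_v(x)+u_{vk}} . \tag{7.8}
$$

The weights $u_{vk}$ were chosen to make $\rho_v$ close to one. Let $x_{ab}$ indicate whether $ab\in x$. Replacing $d^x_k$ by $d_k$ in $T_v(x)$ causes an error $O(\omega_v)=O((d_v+1)/s)$. By (7.7),
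$$
\sum_{k\in R}\omega_vw_ku_{vk}=(d_v+1)(1+O(\eta)).
$$
Since $\omega_vw_ku_{vk}=1-u_{vk}$, the terms with $vk\in x$ sum to exactly $d_v-x_{ab}-S_v(x)$. Subtracting gives
$$
T_v(x)=S_v(x)+1+x_{ab}+O\big(\eta(d_v+1)\big).
$$
Also $u_{vk}=1-O(\omega_v)$ and $S_v(x)+u_{vk}\asymp d_v+1$. Hence $T_v(x)\asymp d_v+1$ and
$$
\tfrac12\le\rho_v\le C,\qquad|\rho_v-1|\le C\Big(\eta+\frac{x_{ab}}{d_v+1}\Big). \tag{7.9}
$$
By Lemma 4(a), $\sum_{x,k}P_v(x,k)\,|1/\rho_v-1|=O(\eta)$.

Put $\bar Y_v(x)=\sum_k\pi_v(k\mid x)Y_x(k)$. Dividing (7.8) by $\rho_v$ and summing, we obtain
$$
\omega_vZ_f(d+e_v)=e^{O(\varepsilon+\eta)}\sum_{x\in\mathcal X}\bar Y_v(x). \tag{7.10}
$$

Call $x$ *good* if the vertices of $R$ that it does not touch have total degree at least $cM$, with $c$ as in Lemma 4(b). Each experiment records a good $x$ with probability at least $1/2-O(1/s)$. At an untouched vertex $k$, both $\pi_a(k\mid x)$ and $\pi_b(k\mid x)$ are at least $cd_k/M$. Therefore
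$$
\mathrm{TV}\big(\pi_a(\cdot\mid x),\pi_b(\cdot\mid x)\big)\le1-c\qquad\text{for good }x. \tag{7.11}
$$

**Lemma 5.** *For a state $(d,U)$ of depth at most one, $a,b\in U$ and $0\le\varepsilon\le1$,*
$$
\frac{\theta_a(d_a+1)Z_f(d+e_a)}{\theta_b(d_b+1)Z_f(d+e_b)}=e^{O(\varepsilon+1/s)} .
$$

*Proof.* Let $1+\Delta_t$ be the supremum of this ratio over states of depth $t$, vertices $a,b\in U$, and $\varepsilon$-Lipschitz $f$. By Lemma 3, $0\le\Delta_t\le C$.

Take a state of depth $t$ and $x\in\mathcal X$. For distinct $k,l$ in the support of $d^x$, the pair $(d^x-e_k-e_l,\ U\setminus\{a,b\})$ is a state of depth $t+1$. Hence
$$
Y_x(k)\le(1+\Delta_{t+1})Y_x(l).
$$
It follows that $\bar Y_a(x)\le(1+\Delta_{t+1})\bar Y_b(x)$. For good $x$, (7.11) improves this to $\bar Y_a(x)\le(1+(1-c)\Delta_{t+1})\bar Y_b(x)$.

By (7.8)–(7.10), good $x$ account for a fraction at least $c$ of $\sum_x\bar Y_b(x)$. Summing over $x$ and using (7.10) and $\Delta_{t+1}\le C$, we get
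$$
\Delta_t\le(1-c)\Delta_{t+1}+C\Big(\varepsilon+\frac{t+1}s\Big).
$$
Iterate this $O(\log s)$ times, until the terminal term is at most $1/s$. The geometric weights are summable against $t+1$, so $\Delta_0,\Delta_1\le C(\varepsilon+1/s)$. ∎

### 7.4. Proof of Theorem 1

It remains to remove the additive term $1/s$ in Lemma 5. We use the following case of the concentration theorem of Pemantle and Peres (2014). If $X$ is a vector of independent Bernoulli variables conditioned to have sum $r$, and $g$ is 1-Lipschitz for Hamming distance, then
$$
\mathbb P\big(|g(X)-\mathbb Eg(X)|>t\big)\le2e^{-t^2/(8r)} .
$$

**Lemma 6.** *Let $d$ be $K$-tame with even total, and let $X$ be the neighborhood of $a$ under $\mathcal U(d)$. Suppose that $g(X)$ changes by at most $\lambda$ when one element of $X$ is exchanged for another. Then*
$$
\mathbb Ee^{z(g-\mathbb Eg)}\le e^{Cz^2\lambda^2d_a}\qquad\text{for all real }z .
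$$

*Proof.* Assume $d_a\ge1$, and take $d^*=d$ and $w_k=\theta_kd_k$. Let $x$ be a possible neighborhood, let $l\in x$, and let $k\notin x\cup\{a\}$ have positive degree. Remove the edges from $a$ to $x$, and subtract $e_k$ from the remaining degrees. With $U=[n]\setminus\{a\}$, this is a state of depth one. Lemma 5 with $f=0$ gives
$$
\frac{\mathbb P(X=x-l+k)}{\mathbb P(X=x)}=\frac{w_k}{w_l}\,e^{O(1/s)} .
$$
Any two possible neighborhoods are joined by at most $d_a\le Cs$ exchanges. So the law of $X$ is within a constant factor of the law proportional to $\prod_{k\in x}w_k$ on $d_a$-subsets of $[n]\setminus\{a\}$. The latter is a conditioned Bernoulli law.

Extend $g$ to a Lipschitz function on the whole cube and apply the quoted theorem. For some number $g_0$,
$$
\mathbb P(|g-g_0|>t)\le C\exp\{-ct^2/(\lambda^2d_a)\}.
$$
The standard equivalence of sub-Gaussian tail and moment bounds gives the claim. ∎

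**Lemma 7.** *Let $d^*$ be $K$-tame with odd total. For every $\varepsilon>0$, the numbers $\Phi_f(d^*\pm e_i)$, over all signs and all $i$ for which the argument is nonnegative, lie within a factor $e^{C\varepsilon}$ of one another.*

*Proof.* We first compare $\Phi_f(d^*+e_a)$ with $\Phi_f(d^*+e_b)$. For $\varepsilon\ge1$, apply Lemma 3 to $f$ and to $0$. For $1/s\le\varepsilon\le1$, apply Lemma 5 to $f$ and to $0$. Assume from now on that $\varepsilon<1/s$.

Let $1+D_t$ be the supremum of $\Phi_f(d+e_a)/\Phi_f(d+e_b)$ over all $a,b$, all $\varepsilon$-Lipschitz $f$, and all integer $d$ of odd total with $0\le d\le d^*$ and $\|d^*-d\|_1\le5\sqrt K\,ts$. As before, $t=O(\log s)$. We have
$$
D_t\le C/s\qquad\text{and}\qquad D_t\le C\varepsilon M. \tag{7.12}
$$
The first bound is Lemma 5, with $d$ as its own base sequence. It implies the second when $\varepsilon M>1$. When $\varepsilon M\le1$, the second holds because the graphs being compared differ in at most $M+1$ edges.

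Fix $d,f$ and $a\ne b$ as in the definition of $D_t$. Put $\lambda=D_{t+1}+2\varepsilon=O(1/s)$.

*Step 1: fluctuations.* For $v\in\{a,b\}$, draw $G\sim\mathcal U(d+e_v)$. Let $\Psi_v$ be the conditional expectation of $e^{f(G)}$ given the edges meeting $\{a,b\}$. Its mean is $\Ph_v:=\Phi_f(d+e_v)$, which we abbreviate to $\Phi_v$.

Expose the neighborhood of $v$ first, and then the remaining edges at the other vertex. At either stage, let $g$ be the logarithm of the conditional expectation of $e^f$. By the definition of $D_{t+1}$, one exchange changes $g$ by at most $\lambda$. Its oscillation is thus $O(s\lambda)=O(1)$.

By Lemma 6, the conditional ratio $e^g/\mathbb Ee^g$ is bounded and is within $C\lambda\sqrt s$ of one in $L^4$. Multiplying the two ratios gives
$$
\|\Psi_v/\Phi_v-1\|_4\le C\lambda\sqrt s . \tag{7.13}
$$

*Step 2: a coupling.* Run experiments $a$ and $b$ with the zero function in place of $f$, and with $d$ as its own base sequence. Lemma 5 shows that $Y_x(k)=(1+O(1/s))\max_lY_x(l)$. Let $\nu$ be the probability distribution on $\mathcal X$ proportional to this maximum. By (7.8), (7.9) and Lemma 4(a), the outcome of experiment $v$ is within $O(1/s)$ in total variation of $\nu(x)\pi_v(k\mid x)$. In particular, $\nu(\text{good})\ge1/3$.

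Let $k$ and $l$ be the vertices recorded by the two experiments. Let $E$ be the event that neither experiment fails and both record the same $x$. By (7.11), the experiments can be coupled so that
$$
\mathbb P(E^c)\le C/s,\qquad\mathbb P(E,\ k=l)\ge c .
$$
On $E$, the remaining degrees are $d^x-e_k$ and $d^x-e_l$. Hence, on $E$,
$$
\Psi_a\le e^{2\varepsilon}\big(1+D_{t+1}\mathbf 1\{k\ne l\}\big)\Psi_b . \tag{7.14}
$$

*Step 3: contraction.* Since $\Psi_v/\Phi_v$ has mean one, (7.13) and Hölder's inequality on $E^c$ give
$$
\mathbb E[\Psi_v/\Phi_v;\,E]=\mathbb P(E)+O(\lambda s^{-1/4}).
$$
Since $\lambda\sqrt s=O(s^{-1/2})$, we also have
$$
\mathbb E[\Psi_b/\Phi_b;\,E,\ k\ne l]\le\mathbb P(E)-c/2 .
$$
Integrating (7.14) over $E$ yields
$$
\Phi_a/\Phi_b\le1+(1-c/2)D_{t+1}+C\lambda s^{-1/4}+C\varepsilon .
$$
For large $s$, therefore, $D_t\le(1-c/4)D_{t+1}+C\varepsilon$. Iterating $O(\log s)$ times and using (7.12) gives $D_0\le C\varepsilon$.

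*Step 4: the other signs.* Applying the comparison just proved to $d^*-e_k-e_l$ shows that the numbers $\Phi_f(d^*-e_k)$ are within a factor $e^{C\varepsilon}$ of one another.

Now add a vertex $n+1$ of degree zero. This preserves tameness. Extend $f$ by ignoring the edges at the new vertex. Conditioning on its unique neighbor shows that $\Phi_f(d^*+e_{n+1})$ is a convex combination of the numbers $\Phi_f(d^*-e_k)$. It is also within a factor $e^{C\varepsilon}$ of every $\Phi_f(d^*+e_a)$. ∎

We can now prove (2.1). Assume that $d\ne d'$ and, by symmetry, that $\max d'\le\max d$. Let $M$ be the total of $d$, and take $\gamma$ from Lemma 1(b).

Any realizations of $d$ and $d'$ differ in at most $M+\|d-d'\|_1/2$ edges. This proves (2.1) if $M$ is bounded by a constant, or if $\|d-d'\|_1>\gamma^2M$.

Otherwise, join $d$ to $d'$ by a shortest lattice path. All its points are $4K$-tame by Lemma 1(b), and have total at least $M/2$. Apply Lemma 7 at each point of odd total, and sum the resulting bounds. This proves (2.1).

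Finally, apply (2.1) to $\varepsilon f$ with $f$ 1-Lipschitz, and let $\varepsilon\downarrow0$. This gives
$$
|\mathbb E_{\mathcal U(d)}f-\mathbb E_{\mathcal U(d')}f|\le C_K\|d-d'\|_1 .
$$
Kantorovich duality supplies the coupling. ∎

### 7.5. Proof of Theorem 2

The function $f$ has oscillation at most $M$ on $\mathcal G(d)$, so we may assume that $M$ is large. We first show that deleting vertices in random order preserves tameness for a long time.

Fix any $G\in\mathcal G(d)$, and put $g_{ij}=q_{ij}/(d_id_j)$. Give the vertices independent uniform labels in $[0,1]$. Let $d^{(u)}$ be the degree sequence of the subgraph induced by the labels at most $u$, and let $M_u$ be its total.

For $i$ in the support of $d$, both $\sum_jg_{ij}d_j^{(u)}$ and $M_u/M$ have mean $u^2$. Changing the label of $j$ changes either quantity by at most $Cd_j/M$, and $\sum_j(d_j/M)^2\le C/s$. Also, $d_i^{(u)}$ is dominated by a binomial variable with parameters $d_i$ and $u$.

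Fix a small constant $\gamma$ and let $u\ge s^{-1/5}$. By the bounded differences inequality,
$$
\Big|\sum_jg_{ij}d^{(u)}_j-u^2\Big|\le\gamma u^2,\qquad
|M_u-u^2M|\le\gamma u^2M,\qquad
d_i^{(u)}\le u(d_i+\gamma s),
$$
except with probability $Ce^{-cs^{1/5}}$.

Take a union bound over the at most $M$ vertices of positive degree, and over a geometric grid of $u$ with ratio at most $1+\gamma$. By monotonicity, the bounds hold for all $u\in[s^{-1/5},1]$, with $C\gamma$ in place of $\gamma$. Lemma 1(a), applied to $g/u^2$, shows that all these sequences are $4K$-tame. The last has total of order $M^{4/5}$.

Apply this argument four times in succession, and put $K'=4^4K$. Since $(4/5)^4<1/2$, we obtain the following statement.

> For every $G\in\mathcal G(d)$, with probability at least $1/2$ over a uniform deletion order, the remaining degree sequence stays $K'$-tame until its total is at most $\sqrt M$.

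Now draw $G\sim\mathcal U(d)$ and an independent uniform order. Given the order, expose the vertices one at a time and form the Doob martingale of $f(G)$. Stop when the remaining degree sequence is not $K'$-tame or has total at most $\sqrt M$. Let $F$ be the stopped value.

At each stage, the remaining graph is uniform given its degrees. Before stopping, Theorem 1 and Lemma 1(b) show that one exchange in the next neighborhood changes the conditional mean of $f$ by at most $C$. By Lemma 6, the increment at vertex $a$ is conditionally sub-Gaussian with variance parameter $Cd_a$. Hence
$$
\mathbb P(|F-\mathbb Ef|>t)\le2e^{-ct^2/M}.
$$

For every $G$, the statement above shows that $|f(G)-F|\le\sqrt M$ with probability at least $1/2$ over the order. Therefore
$$
\mathbb P\big(|f-\mathbb Ef|>t+\sqrt M\big)\le4e^{-ct^2/M}.
$$
Decreasing $c$ gives the theorem. ∎

### 7.6. Proofs of Proposition 1, Theorem 3 and Corollary 1

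*Proof of Proposition 1.* Here constants depend only on $L$. Put $W=\sum_ie^{\beta_i}$. Since $m_\beta\le W^2$, we may assume that $W$ is large.

We have $p_{ij}\asymp e^{\beta_i+\beta_j}$ and $p_{ij}\le1-c$. The expected degrees satisfy $\mu_i\asymp e^{\beta_i}W$. Set $g_{ij}=p_{ij}/(\mu_i\mu_j)\le C/W^2$ for $i\ne j$, and set $g_{ii}=0$.

For each $i$, the sum $\sum_jg_{ij}d_j$ has mean one and is a sum of independent edge contributions in $[0,C/W^2]$. Fix a small constant $\gamma$, and let $B_i$ be the event that
$$
\Big|\sum_jg_{ij}d_j-1\Big|>\gamma\qquad\text{or}\qquad d_i>\mu_i+\gamma W .
$$
Bernstein's inequality bounds its probability by $Ce^{-cW}$, even conditionally on the presence of one specified edge. Thus
$$
\mathbb P(B_i\text{ holds for some }i\text{ with }d_i>0)\le\sum_{i\ne j}p_{ij}\,\mathbb P(B_i\mid ij\in G)\le CW^2e^{-cW}.
$$
Also $M\asymp W^2$, except with probability $Ce^{-cW^2}$.

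Outside these events, $\max d\le CW$ and $d_id_jg_{ij}\le p_{ij}+C\gamma$. Choose $K$ large and then $\gamma$ small. Lemma 1(a) now proves the proposition. ∎

*Proof of Theorem 3 and Corollary 1.* By Theorem 1, $\varphi_y$ is $C_K\varepsilon$-Lipschitz for $\|\cdot\|_1$ on $\mathcal T_K$. Hence $\bar\varphi_y$ agrees with $\varphi_y$ there, and has the same Lipschitz constant everywhere.

In both steps of Algorithm 1, the output density is therefore
$$
e^{\bar\varphi_y(d)}\Big/\int e^{\bar\varphi_{y'}(d)}\,\lambda_0(dy'),
$$
where the denominator equals one on $\mathcal T_K$. Changing one edge changes $d$ by two in $\ell_1$. The numerator and denominator each change by a factor at most $e^{2C_K\varepsilon}$, which proves privacy.

Given $d(G)=d\in\mathcal T_K$, the two mechanisms have identical output laws. Proposition 1 gives the total variation bound, and Corollary 1 follows. ∎

### 7.7. Proofs of Theorems 4 and 5

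Constants in this section are absolute. Call two degree sequences *adjacent* if they have neighboring realizations, for the notion of privacy under consideration. The rejection probability of a degree-based $\varepsilon'$-private test changes by at most $1-e^{-\varepsilon'}\le\varepsilon'$ between adjacent sequences.

*Proof of Theorem 4.* We first show that graphical sequences $d,d'$ are joined by at most $\frac32\|d-d'\|_1$ edge adjacencies.

Take realizations $G,G'$. At each vertex, pair as many edges of $G\setminus G'$ as possible with edges of $G'\setminus G$. This splits the symmetric difference into closed alternating trails and $\|d-d'\|_1/2$ open ones. Switching the open trails one at a time reduces the claim to the case $\|d-d'\|_1=2$.

If $d'=d-e_i+e_j$, we may assume $d_i>d_j$, exchanging the roles of the sequences if necessary. Some neighbor $k\ne j$ of $i$ is then not adjacent to $j$, and replacing $ik$ by $jk$ takes two steps. If $d'=d+e_i+e_j$, possibly with $i=j$, delete an edge at $i$ from a realization of $d'$. This either gives $d$ or reduces to the previous case. The claim follows.

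Now put $t=L/n$, $\beta_i=t(i-(n+1)/2)$ and $\beta'=2\beta$. Then $p'_{ij}-p_{ij}=\psi(i+j-n-1)$, where $\psi$ is odd, $|\psi(k)|\le e^{-t|k|}$, and $\psi(k)\ge c$ for $1/t\le k\le2/t$. Since $2/t\le n/2$,
$$
H:=\sum_{i<j}|p'_{ij}-p_{ij}|\ge cn/t=cn^2/L .
$$

The statistic $\sum_{i<j}\operatorname{sign}(p'_{ij}-p_{ij})G_{ij}$ is 1-Lipschitz. Its two means differ by $H$, and its variance is at most $n^2$. Add Laplace noise of scale $1/\varepsilon$, where $\varepsilon=20/H$, and threshold at the midpoint of the means. Each error is at most $e^{-5}/2+o(1)$. This proves part 1.

In the sum $\sum_{j=1}^n\psi(i+j-n-1)$, the terms with argument of absolute value at most $\min(i-1,n-i)$ cancel. The remainder is at most $t^{-1}e^{-t\min(i-1,n-i)}$ in absolute value. The omitted diagonal terms contribute $O(1/t)$ in total. Thus the two mean degree sequences are at $\ell_1$ distance $O(t^{-2})$.

Each degree has variance $O(1/t)$. For independent draws from the two models, it follows that
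$$
\mathbb E\|d-d'\|_1\le C\big(t^{-2}+nt^{-1/2}\big)\le Cn^2/L^2,
$$
where the last step uses $L\le n^{1/3}$. A degree-based test with both errors at most $1/3$ therefore satisfies $1/3\le C\varepsilon'n^2/L^2$. Since $\varepsilon\le CL/n^2$, part 2 follows. ∎

*Proof of Theorem 5.* Let $\xi\in\{-1,1\}^n$ have sum zero. Take $\beta=0$ and $\beta'=A\xi/\sqrt n$, where $A$ is a large constant. For $S\subseteq[n]$, put
$$
T_S(G)=\sum_{i<j;\ i,j\in S}\frac{\xi_i+\xi_j}2\Big(G_{ij}-\frac12\Big).
$$
By Hoeffding's inequality and a union bound, under either model all $T_S$ are within $n^{3/2}$ of their means, with probability $1-o(1)$. The means are zero under $\beta$. Under $\beta'$ they exceed $2n^{3/2}$ whenever $|S|\ge n/2$, provided $A$ is large.

Following the use of concentrated subgraph counts in Borgs et al. (2018), consider the number of vertices that must be rewired to reach the set $\{G:|T_S(G)|\le n^{3/2}\text{ for all }S\}$. This statistic has node sensitivity one. With probability $1-o(1)$, it is zero under $\beta$ and exceeds $n/2$ under $\beta'$. Adding Laplace noise of scale $n/20$ and thresholding at $n/4$ proves part 1.

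For part 2, let $r=\lceil C\sqrt{n\log n}\,\rceil$, and draw $d,d'$ independently from the two models. With probability $1-o(1)$, all their entries are within $r$ of $n/2$. Their totals have equal means, so with probability $1-o(1)$ these differ by at most $r^2$. We show that such sequences are joined by $O(r)$ node adjacencies.

First equalize the totals. In a realization of the sequence with larger total, delete at most $r$ edges at each of at most $r$ vertices. This takes at most $r$ steps. The two sequences now differ by a vector of sum zero and supremum norm at most $4r$.

Pair the positive units of this vector with its negative units. This gives a bipartite multigraph of maximum degree at most $4r$. By König's edge coloring theorem, it splits into $O(r)$ matchings, each with at most $n/8$ edges. Each matching specifies an increment $z\in\{-1,0,1\}^n$ of sum zero, supported on at most $n/4$ vertices. All intermediate sequences have entries $n/2+o(n)$.

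Each such increment is one node adjacency. Let $\tilde d$ be the current sequence, and choose $v$ outside the support of $z$. Choose a set $X$ of $\tilde d_v$ other vertices that contains all the negative coordinates of $z$ and none of the positive ones. On $[n]\setminus\{v\}$, the sequence $\tilde d-\mathbf 1_X$ has even total and entries $n/2+o(n)$. It is 3-tame, and hence graphical by Lemma 1(c). Attaching $v$ to $X$, or to the set with indicator $\mathbf 1_X+z$, gives neighboring realizations of $\tilde d$ and $\tilde d+z$.

A degree-based test with both errors at most $1/3$ thus satisfies $1/3\le Cr\varepsilon'+o(1)$. This proves part 2. ∎
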